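# JUMPS OF WORST-CASE CREDIT RISK IN THE CORRELATION MATRIX FOR NORMAL AND STUDENT MARGINALS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The tail probability of a credit loss can be bounded by maximizing it over all joint distributions with given marginals and correlation matrix $\Sigma$. Ghosh and Juneja (2006) approximate this worst case by chessboard linear programs. They ask whether it is continuous or differentiable in $\Sigma$, so that a grid could be chosen in advance. For a common marginal that is normal, or Student with $\nu>2$ degrees of freedom, we show that in general it is neither.

The worst-case expectations of all bounded continuous payoffs are continuous at a $d\times d$ matrix of rank $r\ge2$ exactly when two conditions hold. No correlation is $\pm1$, and the $m$th entrywise power of $\Sigma$ has rank $\min\{d,\binom{r+m-1}{m}\}$ whenever $m\ge3$ and the marginal has a finite $m$th moment. The criterion is sufficient for continuity of all worst-case tail probabilities, and is necessary for it when $d\le5$ or $\nu\le3$. For normal marginals and any $\varepsilon>0$ we construct a portfolio whose worst-case tail probability jumps from 1 to at most $\varepsilon$ at a matrix with all correlations in $[0,\varepsilon]$. For such portfolios, every chessboard program has error close to 1 at some positive definite matrix.

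## 1 INTRODUCTION

Latent variable models of credit risk are usually calibrated to marginal distributions and pairwise correlations. These data do not determine the probability of a large loss. One can complete the model with a normal or $t$-copula, or one can report the largest probability that the data allow.

Ghosh and Juneja (2006) take the second route. Using the chessboard distributions of Ghosh and Henderson (2002), they build linear programs whose values converge to the worst case for each fixed correlation matrix. They would like to select the grid size beforehand. At the end of their Section 3 they ask, for this purpose, about continuity and differentiability of the worst case in the correlations.

The worst case is concave in the correlation matrix, and hence continuous at positive definite matrices. A concave function can be discontinuous on a boundary that is not polyhedral (Gale et al. 1968). The issue is therefore what happens at singular matrices. This also decides whether the programs converge uniformly over positive definite ones.

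Later work has treated related questions. Franke and Stolz (2009) develop duality for worst-case value-at-risk with known covariances. Wang et al. (2019), Wang and Zhang (2026) and Phillips (2026) construct singular correlation matrices that cannot be attained with uniform or arcsine marginals. De Vecchi et al. (2026) show that any positive tolerance on a dependence measure restores the unconstrained worst case, at a tail level depending on the tolerance. Brückerhoff and Juillet (2022) prove instability of a different constrained coupling problem, martingale transport, under perturbation of the marginals. In our setting every correlation matrix is feasible and is matched exactly, and both the marginals and the loss event stay fixed. We know of no earlier description of the continuity points in this setting.

### 1.1 Formal Definition

Fix $\nu\in(2,\infty]$. Let $F$ be the Student distribution with $\nu$ degrees of freedom, scaled to unit variance, where $\nu=\infty$ means the standard normal. Its density is $f$, and its $m$th absolute moment is finite exactly when $m<\nu$.

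For a $d\times d$ correlation matrix $\Sigma$, let $\mathcal F(\Sigma)$ be the set of laws of $X=(X_1,\dots,X_d)$ with all marginals $F$ and covariance $\Sigma$. It contains the multivariate normal or Student law. A *portfolio* consists of default thresholds $v_i$, exposures $e_i>0$ and a level $u$. Put

$$L=\sum_{i=1}^d e_i\,1\{X_i\le v_i\},\qquad R(\Sigma)=\max_{\mu\in\mathcal F(\Sigma)}\mu(L>u).$$

For a bounded continuous payoff $\varphi$ on $\mathbb R^d$, put $V_\varphi(\Sigma)=\max_{\mu\in\mathcal F(\Sigma)}\int\varphi\,d\mu$.

The laws with marginals $F$ form a weakly compact convex set. On this set the covariance is continuous, by uniform integrability. So is $\mu(L>u)$, because the boundary of the event lies in the null hyperplanes $\{x_i=v_i\}$. Hence the maxima are attained, and $R$ and $V_\varphi$ are concave and upper semicontinuous. These two properties give

$$\lim_{t\downarrow0}R\big((1-t)\Sigma+tI\big)=R(\Sigma).\tag{1}$$

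Write $\Sigma^{\circ m}$ for the matrix with entries $\Sigma(i,j)^m$.

**Definition 1.1** *A correlation matrix of rank $r$ is* regular *if $r=1$, or if both of the following hold.*

*(a) No off-diagonal entry equals $\pm1$.*

*(b) For every integer $m$ with $3\le m<\nu$,*
$$\operatorname{rank}\Sigma^{\circ m}=\min\Big\{d,\binom{r+m-1}{m}\Big\}.$$

We shall see that (a) implies the equality in (b) for $m\ge d-1$. Regularity is thus decided by finitely many rank computations.

### 1.2 Contributions

The main result, Theorem 3.1, shows that all the functions $V_\varphi$ are continuous at $\Sigma$ if and only if $\Sigma$ is regular. At regular matrices $R$ is continuous for every portfolio.

We also prove converses for $R$ itself. Whenever $r\ge2$ and (a) fails, some portfolio has a discontinuous $R$. This makes the criterion exact for tail probabilities when $d\le5$ or $\nu\le3$. For $d=6$ and $\nu>3$ we exhibit a jump of $R$ caused by (b) alone. We do not know whether *every* failure of (b) is detected by some event $\{L>u\}$.

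Section 4 shows that for normal marginals the jump can cover almost the whole gap between the worst case and the normal copula value. Section 5 deduces that the convergence theorem of Ghosh and Juneja cannot be made uniform over positive definite matrices, even for a fixed portfolio. Section 6 shows that differentiability can fail at a positive definite matrix with $d=4$.

Several ingredients are classical. Projections of a measure obey the Helgason–Ludwig moment conditions (Ludwig 1966; see Logan and Shepp 1975 for finitely many directions). Polynomials vanishing on a set of directions govern the non-uniqueness of measures with given projections (Bélisle et al. 1997; Cuesta-Albertos et al. 2007). The rank in (b) is that of points in generic position (Geramita and Orecchia 1981). Our main task is to correct the projections of an arbitrary, possibly singular, law exactly while keeping it nonnegative. Section 2 does this.

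## 2 FACTOR DISTRIBUTIONS

Unit vectors $a=(a_1,\dots,a_d)$ in $\mathbb R^\ell$ are *loadings* for $\Sigma$ if $\Sigma(i,j)=\langle a_i,a_j\rangle$. Let $\mathcal Z(a)$ be the set of laws of $Z\in\mathbb R^\ell$ with mean 0, covariance $I$ and $\langle a_i,Z\rangle\sim F$ for all $i$. Setting $X_i=\langle a_i,Z\rangle$ maps $\mathcal Z(a)$ into $\mathcal F(\Sigma)$.

If the loadings span $\mathbb R^\ell$, this map is a bijection, as in Wang et al. (2019). Indeed, $X$ lies almost surely in the range of $\Sigma$, so $Z=(A^TA)^{-1}A^TX$, where $A$ has rows $a_i$. In that case

$$|Z|\le C\sum_i|X_i|,\tag{2}$$

with $C$ locally uniform in $a$.

We identify absolutely continuous measures with their densities. Let $\pi$ be the density on $\mathbb R^\ell$ proportional to $(\nu-2+|z|^2)^{-(\nu+\ell)/2}$, or the standard normal density if $\nu=\infty$. Then $\pi\in\mathcal Z(a)$ for every $a$. If $Z\sim\pi$ and $Y$ is its orthogonal projection on a nonzero subspace, then

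$$Z=Y+S(Y)\,U,\tag{3}$$

where $U$ lies in the orthogonal complement and is independent of $Y$. For $\nu=\infty$, $S=1$ and $U$ is standard normal. For $\nu<\infty$, $S(y)=(\nu-2+|y|^2)^{1/2}$ and $U$ has density proportional to $(1+|w|^2)^{-(\nu+\ell)/2}$, so that $E|U|^\nu<\infty$.

Let $\mathcal H_m$ be the space of forms (homogeneous polynomials) of degree $m$ on $\mathbb R^\ell$, with any fixed norm. Its dimension is $\binom{\ell+m-1}{m}$. Let $\mathrm{ev}_m(q)=(q(a_1),\dots,q(a_d))$, and let $\mathcal I_m(a)$ be the kernel of this map. Since $\Sigma^{\circ m}$ is the Gram matrix of the tensors $a_i^{\otimes m}$,

$$\operatorname{rank}\mathrm{ev}_m=\operatorname{rank}\Sigma^{\circ m}.$$

For a signed measure $\sigma$, let $P_i\sigma$ be its image under $z\mapsto\langle a_i,z\rangle$. Define its $m$th *moment form* by $M_m\sigma(\xi)=\int\langle\xi,z\rangle^m\sigma(dz)$. Then $M_m\sigma(a_i)$ is the $m$th moment of $P_i\sigma$. Thus, if $m<\nu$ and $\mu\in\mathcal Z(a)$ has finite $m$th moments,

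$$M_m(\mu-\pi)\in\mathcal I_m(a).\tag{4}$$

Two facts will be used repeatedly.

**(F1)** If $1\le m<\nu$ and $\mathcal I_m(a)=\{0\}$, every law in $\mathcal Z(a)$ has the same moments as $\pi$ up to order $m$. Multiplication by a power of a linear form shows that $\mathcal I_j(a)=\{0\}$ for $j\le m$. In particular the loadings span, and (2) and (4) apply.

**(F2)** For any $m$, an arbitrarily small perturbation of the loadings gives $\mathrm{ev}_m$ the rank $\min\{d,\dim\mathcal H_m\}$. Choose the vectors in turn. While a nonzero form vanishes on those already chosen, move the next vector off its zero set.

Let $N=d+1$, and let $B(T)$ be the closed ball of radius $T$ about 0. For a compactly supported integrable $\Psi$ and $q\in\mathcal H_m$, taking Fourier transforms gives the distributional identity

$$P_i\big(q(\partial)\Psi\big)=q(a_i)\,(P_i\Psi)^{(m)}.\tag{5}$$

Fix a smooth signed function $\beta$ supported in $B(1)$, with integral 1 and vanishing moments of orders $1,\dots,N$. Put $\beta_T=T^{-\ell}\beta(\cdot/T)$. For $m<N$ and $q\in\mathcal H_m$ define

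$$K_Tq=\frac{(-1)^m}{m!}\,q(\partial)\beta_T,\qquad \psi_{i,m,T}=\frac{(-1)^m}{m!}\,(P_i\beta_T)^{(m)}.$$

Integration by parts and (5) give, for $j<N$,

$$M_j(K_Tq)=\delta_{jm}\,q,\qquad P_iK_Tq=q(a_i)\psi_{i,m,T},\qquad |K_Tq|\le C\|q\|T^{-m-\ell}1_{B(T)}.\tag{6}$$

The function $\psi_{i,m,T}$ is supported in $[-T,T]$ and bounded by $CT^{-m-1}$. Its $j$th moment is $\delta_{jm}$ for $j<N$.

### 2.1 Correcting the Marginals

For the rest of Section 2, assume that $d\ge2$ and that the loadings are pairwise non-parallel. They need not span $\mathbb R^\ell$. Constants $C$ depend only on $a$ and $\nu$. The forms

$$Q_i(\xi)=\langle a_i,\xi\rangle^{N-d+1}\prod_{j\ne i}\frac{\langle a_i-\Sigma(i,j)a_j,\ \xi\rangle}{1-\Sigma(i,j)^2}$$

have degree $N$ and satisfy $Q_i(a_j)=\delta_{ij}$. Changing the first exponent shows that $\operatorname{rank}\Sigma^{\circ m}=d$ for all $m\ge d-1$, as claimed after Definition 1.1.

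These forms let us change one projection without affecting the others. Let $h$ be a bounded, compactly supported function on $\mathbb R$ whose moments of order less than $N$ vanish. Then $h=H^{(N)}$ for a function $H$ supported in the convex hull of the support of $h$. Let $\chi$ be a smooth radial probability density supported in the unit ball of $\mathbb R^{\ell-1}$, and put $\chi_T=T^{1-\ell}\chi(\cdot/T)$. Writing $z=sa_i+w$ with $w\perp a_i$, define

$$\Lambda_{i,T}h=Q_i(\partial)\big[H(s)\chi_T(w)\big].$$

By (5), $P_j\Lambda_{i,T}h=\delta_{ij}h$. All moments of $\Lambda_{i,T}h$ of order less than $N$ vanish, and

$$|\Lambda_{i,T}h|\le C\sum_{j=0}^N|H^{(j)}(s)|\,T^{j-N+1-\ell}\,1\{|w|\le T\}.$$

This gives two bounds:

$$|\Lambda_{i,T}h|\le CT^{1-\ell}\|h\|_\infty1_{B(2T)}\quad\text{if }\operatorname{supp}h\subseteq[-T,T],\tag{7}$$

$$|\Lambda_{i,1}h|\le C\varepsilon\pi\quad\text{if }\nu=\infty\text{ and }|h|\le\varepsilon f.\tag{8}$$

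For (8), integrate repeatedly from the nearer tail and use $\int_{|s|}^\infty f\le Cf(s)$ to get $|H^{(j)}|\le C\varepsilon f$. The constant in (7) can be kept fixed under small perturbations of $a$.

For $\nu<\infty$ put $\omega_j=2^{-j(\nu+\ell)}1_{B(2^{j+1})}$. Summing a geometric series gives

$$\sum_{j\ge0}\omega_j\le C\pi.\tag{9}$$

**Lemma 2.1** *Let $\sigma$ be a finite signed measure supported in $B(2^n)$, $n\ge0$, whose projections $h_i=P_i\sigma$ satisfy $|h_i|\le\varepsilon f$. There is a bounded, compactly supported function $g$ with $P_ig=h_i$ for all $i$ and*

$$|g|\le C\varepsilon\pi+C\sum_{j=0}^n b_j\omega_j,\qquad b_j=\max_i\int_{|s|\le2^j}|s|^\nu|h_i(s)|\,ds.$$

*The sum is omitted unless $\nu$ is an integer. The constant does not depend on $n$.*

**Proof:** For $m<\min(\nu,N)$, the vector $(\int s^mh_i)_i=\mathrm{ev}_m(M_m\sigma)$ has norm at most $C\varepsilon$. It therefore equals $\mathrm{ev}_m(q_m)$ for some $q_m$ with $\|q_m\|\le C\varepsilon$. Put $g_0=\sum_mK_1q_m$ and $\tilde h_i=h_i-P_ig_0$. Then $|g_0|\le C\varepsilon\pi$ and $|\tilde h_i|\le C\varepsilon f$, and the moments of $\tilde h_i$ of order less than $\min(\nu,N)$ vanish. If $\nu=\infty$, take $g=g_0+\sum_i\Lambda_{i,1}\tilde h_i$ and use (8).

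Now let $\nu<\infty$, and redefine $b_j=0$ if $\nu$ is not an integer. For $m<N$ put $c_{imj}=\int_{|s|\le2^j}s^m\tilde h_i$. Then

$$|c_{imj}|\le C(\varepsilon+b_j)\,2^{j(m-\nu)}.\tag{10}$$

For $m<\nu$ this follows by integrating over $|s|>2^j$ instead. For $m>\nu$ it follows by direct integration, and for $m=\nu$ from the definition of $b_j$. Define

$$\kappa_{ij}=\sum_{m<N}c_{imj}\psi_{i,m,2^j},\qquad \eta_{ij}=\tilde h_i1_{[-2^j,2^j]}-\kappa_{ij},\qquad\eta_{i,-1}=0.$$

The difference $\eta_{ij}-\eta_{i,j-1}$ is supported in $[-2^j,2^j]$, has vanishing moments of order less than $N$, and is bounded by $C(\varepsilon+b_j)2^{-j(\nu+1)}$. By (7), the function

$$g_1=\sum_i\sum_{j=0}^n\Lambda_{i,2^j}(\eta_{ij}-\eta_{i,j-1})$$

satisfies $|g_1|\le C\sum_{j\le n}(\varepsilon+b_j)\omega_j$. Its projections are $\tilde h_i-\kappa_{in}$.

Finally, $(c_{imn})_i=\mathrm{ev}_m(M_m(\sigma-g_0))$. This vector equals $\mathrm{ev}_m(q'_m)$ for a form $q'_m$ whose norm obeys the bound (10) with $j=n$. By (6), $g_2=\sum_{m<N}K_{2^n}q'_m$ has projections $\kappa_{in}$, and $|g_2|\le C(\varepsilon+b_n)\omega_n$. Take $g=g_0+g_1+g_2$ and use (9). □

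The lemma requires errors that are small relative to $f$ almost everywhere. Restricting a singular law to a large ball need not achieve this, but a graded cutoff does.

**Lemma 2.2** *Let $\mu\in\mathcal Z(a)$, $\lambda=\mu+\pi$ and $\varepsilon>0$. For every $T$ there is a measurable $w:\mathbb R^\ell\to[0,1]$, vanishing outside $B(T)$, such that*

$$|P_i(w(\mu-\pi))|\le2\varepsilon f\ \text{ for all }i,\qquad\int(1-w)\,d\lambda\le C_\varepsilon\,\lambda(B(T)^c).$$

*Here $C_\varepsilon$ does not depend on $T$.*

**Proof:** Start with $D_0=B(T)^c$ and define

$$E_{it}=\{s:P_i(1_{D_t}\lambda)(s)>\varepsilon f(s)\},\qquad D_{t+1}=D_t\cup\bigcup_i\{z:\langle a_i,z\rangle\in E_{it}\}.$$

Since $\int_{E_{it}}f\le\lambda(D_t)/\varepsilon$, we have $\lambda(D_{t+1})\le(1+2d/\varepsilon)\lambda(D_t)$. Consider

$$h_{it}=P_i\big(1_{D_t^c}(\mu-\pi)\big)=-P_i\big(1_{D_t}(\mu-\pi)\big).$$

The first expression shows that $|h_{it}|\le f$, and that $h_{it}=0$ on $E_{it'}$ for $t'<t$. The second shows that $|h_{it}|\le\varepsilon f$ outside $E_{it}$. So for each $i$ and almost every $s$, at most one $t$ has $|h_{it}(s)|>\varepsilon f(s)$. Take $w=J^{-1}\sum_{t=0}^{J-1}1_{D_t^c}$ with $J=\lceil1/\varepsilon\rceil$. □

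### 2.2 Moving the Loadings

The next result shows that only moments can prevent a law from following a perturbation of non-parallel loadings.

**Proposition 2.3** *Let $a^k\to a$ be loadings in $\mathbb R^\ell$, with the $a_i$ pairwise non-parallel. Let $\mu\in\mathcal Z(a)$ satisfy $\mu(B(T)^c)=O(T^{-\nu})$, or have all moments finite if $\nu=\infty$. Suppose that for each integer $3\le m<\nu$ there are forms $q_m^k\in\mathcal I_m(a^k)$ converging to $M_m(\mu-\pi)$. Then $\mu$ is a weak limit of laws $\mu_k\in\mathcal Z(a^k)$.*

**Proof:** Call $m$ *low* if $0\le m<\min(\nu,N)$. For $m\le2$ we have $M_m(\mu-\pi)=0$, and we set $q_m^k=0$.

*Step 1: compact support.* We construct smooth, compactly supported functions $\sigma_t$, $t=1,2,\dots$, such that

$$P_i\sigma_t=0\ \text{ for all }i,\qquad\sigma_t\ge-(1+o(1))\pi,\qquad\sigma_t\to\mu-\pi.\tag{11}$$

Here $o(1)$ is uniform in $z$. The convergence is in the bounded Lipschitz norm, and the low moment forms converge as well.

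Fix $\varepsilon$. Let $w_n$ come from Lemma 2.2 with $T=2^n$, and let $g_n$ come from Lemma 2.1 applied to $w_n(\mu-\pi)$. The projections of this measure have $L^1$ norm at most $\int(1-w_n)\,d\lambda$. If $\nu$ is an integer, the tail assumption therefore gives $b_j\le C_\varepsilon2^{(j-n)\nu}$, where $C_\varepsilon$ may now depend on $\mu$.

Let $\bar w$ and $\bar g$ be the averages of $w_n$ and $g_n$ over $J<n\le2J$. Summing first over $n$ and using (9), we obtain in all cases

$$|\bar g|\le(C\varepsilon+C_\varepsilon/J)\,\pi.$$

The measure $\sigma=\bar w(\mu-\pi)-\bar g$ has compact support and zero projections. It satisfies

$$\sigma\ge-\pi-|\bar g|,\qquad|\sigma-(\mu-\pi)|\le(1-\bar w)\lambda+|\bar g|.$$

As $J\to\infty$, $\int(1-\bar w)\,d\lambda\to0$. Hence $\int(1+|z|)^m(1-\bar w)\,d\lambda\to0$ for low $m$. Letting $\varepsilon\to0$, with $J$ large enough for each $\varepsilon$, gives measures satisfying (11). Convolve each with a sufficiently narrow smooth, compactly supported probability density. This preserves (11), since $\pi$ is positive and continuous and each measure has compact support.

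*Step 2: exact moments.* For low $m$, the form $M_m(\mu-\pi-\sigma_t)$ lies in $\mathcal I_m(a)$ and tends to 0. Add its image under $K_1$ to $\sigma_t$.

For $\nu\le m<N$, let $q=M_m\sigma_t\in\mathcal I_m(a)$, and subtract $J^{-1}\sum_{j=1}^JK_{2^j}q$ from $\sigma_t$. Since $m\ge\nu$, (6) and (9) bound this function by $C\|q\|\pi/J$. Choose $J$ so large that $\|q\|/J\le1/t$.

By (6), these changes preserve (11). We now have $M_m\sigma_t=M_m(\mu-\pi)$ for low $m$, and $M_m\sigma_t=0$ for $\nu\le m<N$.

*Step 3: perturbation.* Fix $\theta\in(0,1)$. Take $t$ so large that $\tau=(1-\theta)\sigma_t$ satisfies $\pi+\tau\ge\theta\pi/2$. Put

$$\tau_k=\tau+(1-\theta)\sum_{m\text{ low}}K_1\big(q_m^k-M_m(\mu-\pi)\big).$$

These functions are supported in a fixed ball $B(T)$ and converge uniformly to $\tau$. Moreover, $M_m\tau_k\in\mathcal I_m(a^k)$ for all $m<N$.

Let $h_i^k$ be the projection of $\tau_k$ along $a_i^k$. Its moments of order less than $N$ vanish. Also $\|h_i^k\|_\infty\to0$, because $\tau$ is continuous with compact support and $P_i\tau=0$. With the operators $\Lambda^k$ built from $a^k$, set

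$$\mu_k=\pi+\tau_k-\sum_i\Lambda^k_{i,T}h_i^k.$$

This has projection $F$ along every $a_i^k$, and the same moments as $\pi$ up to order 2. It equals $\pi$ outside $B(2T)$ and, by (7), converges uniformly to $\pi+\tau$. So it is nonnegative for large $k$, and then belongs to $\mathcal Z(a^k)$.

Thus $\pi+\tau$ is a limit of laws in $\mathcal Z(a^k)$. The set of such limits is weakly closed. Let $t\to\infty$ and then $\theta\to0$. □

## 3 A CONTINUITY CRITERION

**Theorem 3.1** *Let $F$ be normal, or Student with $\nu>2$. For a correlation matrix $\Sigma$ the following are equivalent.*

1. *$\Sigma$ is regular.*
2. *Whenever correlation matrices $\Sigma_k$ tend to $\Sigma$, every law in $\mathcal F(\Sigma)$ is a weak limit of laws in $\mathcal F(\Sigma_k)$.*
3. *$V_\varphi$ is continuous at $\Sigma$ for every bounded continuous $\varphi$.*

*When they hold, $R$ is continuous at $\Sigma$ for every portfolio.*

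We first treat perfect correlation. As two obligors merge, their separate marginal constraints leave behind a constraint on a conditional mean. The limiting matrix does not impose it.

**Proposition 3.2** *Suppose $\Sigma$ has rank at least 2 and an off-diagonal entry $\pm1$. Then $R$ is discontinuous at $\Sigma$ for some portfolio, and so is some $V_\varphi$.*

**Proof:** Take spanning loadings. Relabel so that $a_2=\pm a_1$ and $a_3=\rho a_1+\sqrt{1-\rho^2}\,b$, where $|\rho|<1$ and $b\perp a_1$ is a unit vector. Obtain $\Sigma_\theta$ by replacing $a_2$ with $\pm(a_1\cos\theta+b\sin\theta)$.

Put $Y=(X_3-\rho X_1)/\sqrt{1-\rho^2}$. If $\psi'$ is smooth with compact support, every law in $\mathcal F(\Sigma_\theta)$ satisfies

$$0=E\psi(X_1\cos\theta+Y\sin\theta)-E\psi(X_1)=\theta\,E[\psi'(X_1)Y]+O(\theta^2).$$

The remainder is uniform because second moments are fixed. So every limit of such laws as $\theta\to0$ belongs to the compact convex set

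$$\mathcal L=\{\mu\in\mathcal F(\Sigma):E_\mu[X_3\mid X_1]=\rho X_1\}.$$

For small $\delta\in(0,1)$, let $A=\{|X_1|\le\delta\}$ and $D=A\cap\{X_3>-1\}$. We compare the least probability of $D$ over $\mathcal L$ and over $\mathcal F(\Sigma)$. Constants below do not depend on $\delta$.

If $\mu\in\mathcal L$, then $E[X_3;A]=0$. Fix $p\in(2,\nu)$. Hölder's inequality gives

$$\mu(A)=E[X_3+1;A]\le E[X_3+1;D]\le\|X_3+1\|_p\,\mu(D)^{1-1/p}.$$

Therefore

$$\min_{\mu\in\mathcal L}\mu(D)\ge c\,\delta^{p/(p-1)},\qquad\text{where }c>0\text{ and }p/(p-1)<2.\tag{12}$$

We next construct a law in $\mathcal Z(a)$ giving $D$ probability $O(\delta^2)$. Fix a bounded, compactly supported probability density $\gamma$ on $a_1^\perp$, supported where $\sqrt{1-\rho^2}\langle b,w\rangle\le-2$. Choose $T$ with $\pi(B(T)^c)\le\delta^2$, and put

$$\alpha=\pi1_{A\cap B(T)},\qquad\alpha'(sa_1+w)=(P_1\alpha)(s)\,\gamma(w),\qquad\sigma=\alpha'-\alpha.$$

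Then $\sigma$ has compact support, $P_1\sigma=0$ and $|\sigma|\le C\pi1_A$. Also $\pi+\sigma\ge0$ and $(\pi+\sigma)(D)\le\delta^2$.

If $a_i$ is not parallel to $a_1$, (3) shows that under $\pi$ the conditional density of $X_1$ given $X_i=s$ is at most $C/S(sa_i)$. Hence

$$|P_i\sigma(s)|\le C\delta f(s)/S(sa_i).$$

In particular $|P_i\sigma|\le C\delta f$, and $\int|s|^\nu|P_i\sigma|\le C\delta$ when $\nu<\infty$. Apply Lemma 2.1 to one loading from each parallel class, and use (9). This gives $g$ with $|g|\le C\delta\pi$ and $P_i(\sigma-g)=0$ for all $i$.

The mass and first moments of $\sigma-g$ vanish, since the loadings span. The form $q=M_2(\sigma-g)$ lies in $\mathcal I_2(a)$. Its norm is at most $C\delta$, because $\int_A|z|^2d\pi\le C\delta$. Choose $C_1$ with $|g+K_1q|\le C_1\delta\pi$. For $C_1\delta<1$,

$$\mu_0=(1-C_1\delta)(\pi+\sigma-g-K_1q)+C_1\delta\,\pi$$

is nonnegative and belongs to $\mathcal Z(a)$. It satisfies $\mu_0(D)\le\delta^2+2C_1\delta\,\pi(A)\le C\delta^2$. Fix $\delta$ so small that this is below the bound in (12).

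It remains to choose the portfolio. Let $e_1=e_2=e_3=1$, let the other exposures sum to less than $1/2$, and let $v_2=\delta$ and $v_3=-1$.

- If $a_2=a_1$, take $v_1=-\delta$ and $u=3/2$. On $\mathcal F(\Sigma)$, $\mu(L>u)=F(\delta)-\mu(D)$.
- If $a_2=-a_1$, take $v_1=\delta$ and $u=5/2$. On $\mathcal F(\Sigma)$, $\mu(L>u)=F(\delta)-F(-\delta)-\mu(D)$.

In both cases
$$\limsup_{\theta\to0}R(\Sigma_\theta)\le\max_{\mu\in\mathcal L}\mu(L>u)<R(\Sigma).$$
Finally, the law of $X$ under $\mu_0$ lies outside $\mathcal L$. The Hahn–Banach theorem separates it strictly from $\mathcal L$ by a bounded continuous $\varphi$, which gives a discontinuous $V_\varphi$. □

**Proof of Theorem 3.1:** *1 implies 2.* If $\Sigma$ has rank 1, then $\mathcal F(\Sigma)$ has one element and compactness gives the claim. Otherwise, take the rows of $\Sigma_k^{1/2}$ and $\Sigma^{1/2}$ as loadings $a^k\to a$ in $\mathbb R^d$. By (a), the $a_i$ are pairwise non-parallel. Let $W$ be their span, which has dimension $r$.

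A given law in $\mathcal F(\Sigma)$ has a representation $X_i=\langle a_i,Y\rangle$, where $Y\in W$ has mean 0 and identity covariance on $W$. Extend $Y$ to $Z=Y+S(Y)U$, with $S$ and an independent $U$ as in (3). Let $\mu$ be the law of $Z$. It meets the tail condition of Proposition 2.3. This is clear for $\nu=\infty$. For $\nu<\infty$, (2) gives $P(S(Y)>t)\le Ct^{-\nu}$ for all $t>0$, and $E|U|^\nu<\infty$.

The vector $U$ is symmetric, and $S^2$ is a polynomial of degree at most 2. So for a polynomial $p$ of degree $m<\nu$, the conditional mean $E[p(Z)\mid Y]$ is a polynomial in $Y$ of degree at most $m$. It is the same polynomial under $\mu$ and under $\pi$. Consequently, if the moments of $Y$ up to order $m$ agree under $\mu$ and $\pi$, so do those of $Z$. The case $m=2$ gives $\mu\in\mathcal Z(a)$.

Now fix $3\le m<\nu$. Condition (b) leaves two cases.

- If $\operatorname{rank}\Sigma^{\circ m}=d$, then $\mathrm{ev}_m$ is onto. The orthogonal projection onto its kernel therefore varies continuously near $a$. By (4), $M_m(\mu-\pi)$ is a limit of forms in $\mathcal I_m(a^k)$.
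- If $\operatorname{rank}\Sigma^{\circ m}=\binom{r+m-1}{m}$, then (F1) applies to $Y$ in the space $W$. By the preceding paragraph $M_m(\mu-\pi)=0$, and we take $q_m^k=0$.

Proposition 2.3 yields $Z^k\Rightarrow Z$ with laws in $\mathcal Z(a^k)$. Then $\Sigma_k^{1/2}Z^k\Rightarrow X$, as required.

*2 implies 3 and the continuity of $R$.* Applying 2 to a maximizing law gives lower semicontinuity. Upper semicontinuity always holds.

*3 implies 1.* Suppose $\Sigma$ is not regular. By Proposition 3.2 we may assume that (a) holds and that (b) fails for some $m$, necessarily less than $d-1$. Take loadings spanning $\mathbb R^r$.

By (F2) there are spanning loadings $a^k\to a$, with Gram matrices $\Sigma_k$, such that $\dim\mathcal I_m(a^k)<\dim\mathcal I_m(a)$. Along a subsequence, $\mathcal I_m(a^k)$ converges to a proper subspace $\mathcal J$ of $\mathcal I_m(a)$. By (2), $|Z|^m$ is uniformly integrable over $\mathcal Z(a)$ and all the $\mathcal Z(a^k)$. So (4) places every subsequential limit of laws in $\mathcal Z(a^k)$ in the compact convex set

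$$\mathcal L=\{\mu\in\mathcal Z(a):M_m(\mu-\pi)\in\mathcal J\}.$$

Choose $q\in\mathcal I_m(a)\setminus\mathcal J$. Since $m\ge3$, (6) shows that $\pi+cK_1q\in\mathcal Z(a)\setminus\mathcal L$ for small $c>0$. Pass to the corresponding laws of $X$, and separate this law from $\mathcal L$ by a bounded continuous $\varphi$. Then $\limsup_kV_\varphi(\Sigma_k)<V_\varphi(\Sigma)$. □

Every moment order matters in (b). Given $m\ge3$, take $m$ distinct planes through the origin of $\mathbb R^3$. Put $\binom{m+2}{2}$ loadings on each, all pairwise non-parallel. A form of degree less than $m$ that vanishes on the loadings vanishes on all $m$ planes, so it is zero. The product of the equations of the planes is a nonzero element of $\mathcal I_m(a)$. This matrix is therefore regular exactly when $\nu\le m$.

**Corollary 3.3** *Let $d\le5$ or $\nu\le3$. Then $R$ is continuous at $\Sigma$ for every portfolio if and only if $\Sigma$ has rank 1 or has no off-diagonal entry $\pm1$.*

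**Proof:** By Theorem 3.1 and Proposition 3.2, it suffices to show that (a) implies (b). Condition (b) is empty for $\nu\le3$ and holds for $m\ge d-1$. Only $d=5$, $m=3$ remains.

If $r=2$, no nonzero cubic vanishes on five distinct lines, so the rank is 4, as required. If $r\ge3$, fix $i$. Some two of the other loadings span a plane not containing $a_i$, since otherwise all five would be coplanar. One linear form vanishes on those two, and two more vanish on the remaining two, with all three nonzero at $a_i$. Their product is nonzero at $a_i$ only. Hence the rank is 5. □

Both limits in the corollary are sharp.

**Proposition 3.4** *For $d=6$ and every $\nu\in(3,\infty]$, there is a portfolio whose $R$ is discontinuous at a matrix with all correlations in $[0,1)$.*

**Proof:** Let $a_1,a_2,a_3$ be the standard basis of $\mathbb R^3$. Let $a_4,a_5,a_6$ be distinct unit vectors in the open quadrant between $a_1$ and $a_2$. Take all $v_i=0$, $e=(1,1,1,\frac1{10},\frac1{10},\frac1{10})$ and $u=3/2$.

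The event $L>u$ says that at least two of the first three obligors default. By Markov's inequality its probability is at most $3/4$. Equality holds exactly when the number of these defaults is almost surely 0 or 2, that is, when $Z_1Z_2Z_3>0$ almost surely. As in Bernstein's example of pairwise independence, the density $2\pi(z)1\{z_1z_2z_3>0\}$ has the same bivariate marginals as $\pi$. It thus lies in $\mathcal Z(a)$, and $R(\Sigma)=3/4$.

The five binary cubics $\langle a_i,z\rangle^3$, $i\ne3$, are linearly dependent, while any four are independent. So $\sum_{i\ne3}c_i\langle a_i,z\rangle^3=0$ with every $c_i\neq0$. The squares with $i=4,5,6$ span the binary quadratics. We can therefore choose $t_i$, with $t_1=t_2=0$, such that $\sum_{i\ne3}c_it_i\langle a_i,z\rangle^2=z_1z_2$.

For $i\ne3$, replace $a_i$ by the unit vector along $a_i+\theta t_ia_3$, and call the resulting matrix $\Sigma_\theta$. The third moment of $F$ is zero, so every law in $\mathcal F(\Sigma_\theta)$ satisfies

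$$0=\sum_{i\ne3}c_i\,E\langle a_i+\theta t_ia_3,Z\rangle^3=3\theta\,E[Z_1Z_2Z_3]+O(\theta^2).$$

Here $Z=(X_1,X_2,X_3)$ has fixed marginals, so the remainder is uniform and $|Z|^3$ is uniformly integrable. Every limit law has $E[Z_1Z_2Z_3]=0$ and cannot attain $3/4$. By compactness, $\limsup_{\theta\to0}R(\Sigma_\theta)<3/4$. □

## 4 JUMPS IN LARGE PORTFOLIOS

In this section the marginals are normal, with distribution function $\Phi$. Let $G(\Sigma)$ be the probability of $L>u$ under the normal copula. Since $G$ is continuous and $R\ge G$, no jump can take $R$ below $G$. We show that it can come arbitrarily close, once a suitable block of small obligors is added.

Assume that $u$ is not a possible value of $L$. This can be arranged by raising $u$ slightly, without changing the event. Adding obligors with sufficiently small total exposure then also leaves $\{L>u\}$ unchanged.

**Theorem 4.1** *Consider normal marginals, any such portfolio with correlation matrix $\Sigma_0$, and any $\varepsilon>0$. One can add obligors that do not affect $\{L>u\}$, with a correlation matrix $\Gamma$ whose off-diagonal entries lie in $[0,\varepsilon]$, so that*

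$$R(\Sigma_0\oplus\Gamma)=R(\Sigma_0),\qquad\liminf_{\Sigma\to\Sigma_0\oplus\Gamma}R(\Sigma)\le G(\Sigma_0)+\varepsilon.$$

**Proof:** The equality holds for any $\Gamma$, because a law in $\mathcal F(\Sigma_0)$ can be extended by an independent normal vector.

Take loadings for $\Sigma_0$ spanning $\mathbb R^r$, and regard $L$ as a function of $Y\in\mathbb R^r$. There is an $m\ge1$ such that any $Y$ with standard normal moments up to order $m$ has $P(L>u)\le G(\Sigma_0)+\varepsilon$. Otherwise, counterexamples with $m\to\infty$ would converge weakly to the normal law, by the method of moments. This is impossible, since the event has a null boundary.

For the new loadings we use the polynomial construction in DeVore (2007). Let $p>2m$ be prime. For each polynomial of degree at most $2m$ over $\mathbb F_p$, take the normalized indicator vector of its graph in $\mathbb F_p^2$. These are $p^{2m+1}$ unit vectors with pairwise inner products in $[0,2m/p]$. They span a space of dimension $s\le p^2$. For large $p$,

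$$2m/p\le\varepsilon,\qquad p^{2m+1}\ge\binom{r+s+m-1}{m}.$$

Let $\Gamma$ be their Gram matrix. Placing the old and new loadings in the two summands of $\mathbb R^r\oplus\mathbb R^s$ gives $\Sigma_0\oplus\Gamma$.

By (F2), an arbitrarily small perturbation of the new loadings in $\mathbb R^{r+s}$ ensures that no nonzero form of degree $m$ vanishes on all of them. By (F1), every admissible factor vector then has standard normal moments up to order $m$. So does its component $Y\in\mathbb R^r$. Thus $R\le G(\Sigma_0)+\varepsilon$ at the perturbed matrix. □

The perturbation in this proof changes no correlation between the original obligors.

**Corollary 4.2** *For normal marginals and every $\varepsilon\in(0,1)$, there are a portfolio and a matrix $\Sigma^*$ with off-diagonal entries in $[0,\varepsilon]$ such that*

$$R(\Sigma^*)=1,\qquad\liminf_{\Sigma\to\Sigma^*}R(\Sigma)\le\varepsilon.$$

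**Proof:** Take $d_0$ obligors with unit exposures, threshold $v=\Phi^{-1}(1/d_0)$ and $u=1/2$. Let $Y_1,\dots,Y_{d_0}$ be jointly standard normal with common correlation $\varepsilon/2$. Let $J$ be an independent uniform index, and define $X$ by

$$\Phi(X_J)=\frac{\Phi(Y_J)}{d_0},\qquad\Phi(X_i)=\frac1{d_0}+\Big(1-\frac1{d_0}\Big)\Phi(Y_i)\quad(i\ne J).$$

This vector is exchangeable with normal marginals, and exactly one obligor defaults. Its correlation matrix $\Sigma_0$ therefore has $R(\Sigma_0)=1$. As $d_0\to\infty$, $(X_1,X_2)\Rightarrow(Y_1,Y_2)$. So the common correlation in $\Sigma_0$ eventually lies in $[\varepsilon/4,\varepsilon]$.

Fix $t>0$. Conditioning on the common factor of the normal copula gives, for large $d_0$,

$$G(\Sigma_0)\le\Phi(-t)+\frac{\Phi\big((v+t)/\sqrt{1-\varepsilon/4}\big)}{\Phi(v)}.$$

The ratio tends to 0 as $v\to-\infty$. Choose $t$ and then $d_0$ so that $G(\Sigma_0)\le\varepsilon/2$, and apply Theorem 4.1 with $\varepsilon/2$. □

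## 5 CHOOSING THE CHESSBOARD GRID

The $n$th chessboard program uses a rectangular grid containing $(v_1,\dots,v_d)$. It assigns masses to cells, consistently with the marginals, and makes the coordinates independent within each cell. It maximizes $P(L>u)$ subject to each covariance being within a tolerance of $\Sigma(i,j)$. Denote its value by $R^n(\Sigma)$.

We use only two properties of the tolerances.

**(T1)** They may depend on the cell masses but not on $\Sigma$, and they tend to 0 uniformly as $n\to\infty$.

**(T2)** The chessboard with the same cell masses as a law in $\mathcal F(\Sigma)$ meets them strictly.

Tolerances formed as in Section 2.1 of Ghosh and Juneja (2006) have both properties. They bound the variation of $x_ix_j$ on bounded cells and apply the Cauchy–Schwarz inequality on unbounded cells. For our marginals the latter bound is strict, since $E[X_j^2;|X_i|>T]<1$ for $T>0$.

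**Theorem 5.1** *Assume (T1) and (T2).*

1. *For a fixed portfolio, $R^n\to R$ uniformly on a compact set $\mathcal K$ of correlation matrices if and only if $R|_{\mathcal K}$ is continuous. This holds whenever $\mathcal K$ consists of regular matrices.*
2. *For normal marginals and every $\varepsilon\in(0,1)$ there is a portfolio with the following property. For every $n$, some positive definite $\Sigma$ with all correlations in $[-\varepsilon,\varepsilon]$ has*
$$R^n(\Sigma)=1\qquad\text{and}\qquad R(\Sigma)\le\varepsilon.$$

**Proof:** The event $L>u$ is a union of cells. Applying (T2) to a maximizing law shows that, for each $n$ and $\Sigma$,

$$R^n(\Sigma')\ge R(\Sigma)\quad\text{for all }\Sigma'\text{ in a neighborhood of }\Sigma.\tag{13}$$

By upper semicontinuity, any discontinuity of $R|_{\mathcal K}$ is a downward jump. By (13), its size bounds $\sup_{\mathcal K}(R^n-R)$ from below for every $n$.

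Conversely, let $\Sigma_j\to\Sigma$ in $\mathcal K$ and $n_j\to\infty$. By (T1), every subsequential limit of the optimal chessboards lies in $\mathcal F(\Sigma)$. So $\limsup_jR^{n_j}(\Sigma_j)\le R(\Sigma)$. If $R|_{\mathcal K}$ is continuous, this and $R^n\ge R$ give $R^{n_j}(\Sigma_j)-R(\Sigma_j)\to0$. Compactness yields uniform convergence. The claim about regular matrices follows from Theorem 3.1.

For the second part, take $\Sigma^*$ from Corollary 4.2 with $\varepsilon/2$. By (13), $R^n=1$ on an open neighborhood of $\Sigma^*$. Shrink it so that all correlations lie in $[-\varepsilon,\varepsilon]$. It contains a matrix with $R<\varepsilon$, and by (1) it contains a positive definite one. □

Thus the portfolio, the marginals and a bound on the size of the correlations do not suffice to choose an accurate grid.

## 6 DIFFERENTIABILITY

Concavity makes $R$ differentiable at almost every positive definite matrix. It need not be differentiable at all of them.

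**Proposition 6.1** *For every $\nu\in(2,\infty]$, the worst-case probability that $X_1,\dots,X_4$ are all nonpositive fails to be differentiable at some positive definite correlation matrix.*

**Proof:** Let $R_2(\rho)$ be the worst-case probability of $A=\{X_1\le0,X_2\le0\}$ at correlation $\rho$. We have $R_2(1)=1/2$. Also $1/4\le R_2(0)<1/2$, since $P(A)=1/2$ forces $X_1X_2>0$ almost surely. By concavity there is a $\kappa>0$ with $R_2(\rho)\le R_2(0)+\kappa\rho$ for all $\rho$. Hence

$$R(\Sigma)\le R_2(0)+\kappa\min\{\Sigma(1,2),\Sigma(3,4)\}.\tag{14}$$

Let $(X_1,X_2)$ attain $R_2(0)$, and let $(X_3,X_4)$ be a conditionally independent copy given $1_A$. Let $\zeta$ be $1_A$ standardized to mean 0 and variance 1, and put $w_i=E[X_i\zeta]<0$ for $i=1,2$. The correlation matrix of $X$ is

$$\Sigma^*=\begin{pmatrix}I&ww^T\\ww^T&I\end{pmatrix}.$$

Equality holds in (14) at $\Sigma^*$, so $R$ has two distinct supergradients there. It remains to show that $\Sigma^*$ is positive definite, which is equivalent to $|w|<1$.

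By Bessel's inequality $|w|\le1$, with equality only if $w_1X_1+w_2X_2=\zeta$ almost surely. In that case $X_1$ and $X_2$ are bounded on $A$, and off $A$ we have $X_2=c-bX_1$ for some $b,c>0$. For large $t$ it follows that

$$P(X_1<-t)=P(X_2>c+bt),\qquad P(X_1>t)=P(X_2<c-bt).$$

Since $F$ is symmetric and strictly increasing, $c+bt=t=bt-c$. This contradicts $c>0$. □
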